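# Almost-Sure Winning in Action-Invisible Robust POMDPs: Triply Exponential Memory against a Blind Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Latha et al. classified the complexity of $\omega$-regular objectives in $(s,a)$-rectangular polytopic robust POMDPs (RPOMDPs). They left two cases open: almost-sure reachability and almost-sure Büchi when both the agent and the environment have partial observation. We study these cases in their semantics, where strategies may randomize but do not see past actions. Our main result concerns a *blind* environment, which chooses an arbitrary time-varying sequence of transition functions. We prove that both problems are then 2EXPTIME-complete, and that triply exponential memory is sufficient and, in the worst case, necessary. The smallest controller can thus be exponentially larger than the time needed to decide that it exists. The reason is that the agent must extract randomness from observations that the environment partly controls. The upper bounds extend to environments whose observations are erased independently with any fixed positive probability. In contrast, two reliable observations for the environment make both problems undecidable, even when only one state-action pair is uncertain.

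## 1 Introduction

Robust POMDPs model sequential decisions when the state is hidden and the transition probabilities are only known to lie in an uncertainty set. An adversarial environment resolves the uncertainty, so what the agent can guarantee depends on what the environment knows. A fully informed environment can react to everything the agent has seen. A blind environment fixes a sequence of transition functions in advance, as in the classical time-varying model of Nilim and El Ghaoui [2]. The latter suits disturbances such as weather, which change over time but do not watch the agent.

Latha, Reji, Akshay, Žikelić and Krishna [1] relate RPOMDPs to partially observable stochastic games (POSGs) and derive a table of complexity results. Almost-sure reachability and Büchi are EXPTIME-complete against a fully informed environment. Against a partially informed one, they are the only open entries of the table.

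**Our Contributions.** We determine how far the decidability results of [1] extend into these entries, as measured by the number of observations of the environment. All results use the action-invisible strategies and the notion of memory of [1], recalled in Section 2.

1. **Lower bounds for a blind environment.** Almost-sure reachability and Büchi are 2EXPTIME-hard. Moreover, there are RPOMDPs of size polynomial in $m$ that the agent wins almost surely, but only with at least $2^{2^{2^m}}$ memory states (Theorem 3.8).
2. **Matching upper bounds.** With a blind environment, both problems are in 2EXPTIME and triply exponential memory suffices (Theorem 3.4). These bounds need neither rectangularity nor polytopes, only a compact uncertainty set with known supports. For the RPOMDPs of [1], they also hold against any environment whose observations are independently erased with positive probability (Corollary 3.5).
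3. **A second observation gives undecidability.** With two observations for the environment, both problems are undecidable. This holds even if only one state-action pair is uncertain and that pair has two successors (Theorem 3.10).

| Environment | Almost-sure reachability and Büchi | Memory |
|---|---|---|
| Full observation | EXPTIME-complete [1, 3] | Exponential [3] |
| Blind, or independent erasures | **2EXPTIME-complete** | **Triply exponential (tight)** |
| Two observations | **Undecidable** | |

*Table 1: Rectangular polytopic RPOMDPs with action-invisible strategies. Bold entries are proved here.*

**Related Work.** The game semantics of RPOMDPs is due to Bovy et al. [4], and the reductions of [1] were extended to reward objectives in [5]. If players see their own actions, almost-sure reachability and Büchi in POSGs are 2EXPTIME-complete, and exponential memory suffices for the maximizer [6]. Those strategies remember their own coin flips, which the strategies of [1] cannot do.

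The closest work is on pure and action-invisible strategies in POSGs. Chatterjee and Doyen [3] study the cases where one player is perfectly informed. For general two-sided games they show that finite memory suffices and state a non-elementary lower bound on it. Carayol, Löding and Serre [7] prove decidability for pure strategies when the opponent is more informed than the agent, and leave the general case open. Neither work gives an algorithm for a partially informed agent against a blind opponent. Theorem 3.4 gives one, for POSGs as well, and shows that almost-sure winning in this class needs only elementary memory. We prove our lower bounds directly for RPOMDPs, since their environment chooses separately at each state and can be stronger than an ordinary POSG opponent [1].

We use several known ideas. Conditioning a source on its states at block boundaries and adding the blocks modulo a prime comes from deterministic randomness extraction [8, 9]. Checking long computations through addresses and marks goes back to Vardi and Stockmeyer [10], and hidden checking branches to Reif [11]. The invariant sets in Section 3.3 are in the spirit of Asarin and Bouajjani [12].

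## 2 Model Definition and Preliminaries

**RPOMDPs.** An RPOMDP is a tuple $\mathcal M=(S,A,\mathcal P,O_a,O_e,Z_a,Z_e,s_0)$. It has finite sets of states, actions and observations, observation functions $Z_a:S\to O_a$ and $Z_e:S\to O_e$, and an initial state $s_0$. The uncertainty set $\mathcal P$ consists of transition functions $S\times A\to\Delta(S)$.

**Assumptions.** Unless stated otherwise, $\mathcal P=\prod_{s,a}P(s,a)$, where each $P(s,a)$ is a polytope given by its vertices. A pair $(s,a)$ is *uncertain* if $P(s,a)$ is not a singleton. In our lower bounds every uncertain pair has $P(s,a)=\Delta(X)$ for some $X\subseteq S$, so these bounds hold already for interval uncertainty.

**Semantics.** An agent strategy is a map $\sigma:O_a^+\to\Delta(A)$. It is *pure* if all its values are Dirac distributions. An environment strategy is a map $\pi:O_e^+\to\mathcal P$. At time $t$, the action $a_t$ is drawn according to $\sigma$, the environment selects $P_t$ according to $\pi$, and $s_{t+1}$ is drawn from $P_t(s_t,a_t)$. In [1] the environment also sees $a_t$, which makes no difference under rectangularity. The environment is *blind* if $|O_e|=1$. Its strategies are then the sequences $P_0,P_1,\ldots$ in $\mathcal P$.

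A strategy has memory $Q$ if it is computed by a transducer with state set $Q$, update function $\mathrm{upd}:Q\times O_a\to Q$ and output function $\mathrm{out}:Q\times O_a\to\Delta(A)$. We measure memory by $|Q|$.

**Problem.** A strategy is *winning* if it satisfies the objective with probability 1 against every environment strategy. We ask whether a winning strategy exists for reachability (visit a set $T$) or Büchi (visit $T$ infinitely often).

We may assume that the objective is to reach one absorbing state $\top\ne s_0$, which has its own agent observation. For reachability, merge the targets. For Büchi, divert each transition leaving a state of $T$ to a new state $\top$ with probability $1/2$, as in [13]. The probability of missing $\top$ is then $\mathbb E[2^{-V}]$, where $V$ counts the visits to $T$ in the original model. Hence the same strategies win. Conversely, reaching an absorbing state is a Büchi objective.

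**Forcing Pure Strategies.** We use a device of [3]: the agent must play each action twice. The RPOMDP $\mathcal M^{(2)}$ adds a losing sink $\bot$ and states $(s,a)$ for $s\neq\top$. Action $a$ leads from $s$ to $(s,a)$. There, action $a$ has uncertainty set $P(s,a)$ and every other action leads to $\bot$. At $(s,a)$ the agent sees a fresh symbol $*$ and the environment sees $Z_e(s)$. The construction preserves $O_e$ and the number of uncertain pairs.

**Lemma 2.1** (Proof in Appendix A). *If $\mathcal M$ has a pure winning strategy, then $\mathcal M^{(2)}$ has a winning strategy. Every winning strategy of $\mathcal M^{(2)}$ yields a pure winning strategy of $\mathcal M$ with the same memory.*

## 3 Almost-Sure Winning against a Partially Informed Environment

We begin with the upper bounds, since the lower bounds use the same characterization of winning.

### 3.1 Upper Bounds for a Blind Environment

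**Key Challenge and Our Solution.** The usual route to almost-sure winning is to find one finite plan that reaches the target with positive probability against every opponent, and to repeat it. We do not search for such a plan directly. Instead we look for a plan that either reaches the target or makes the agent's observations unpredictable. Step 1 shows that this weaker requirement is decidable. Step 2 turns unpredictable observations into a substitute for private coins.

#### Step 1: Good families of beliefs

Let $n=|S|$ and $Z=Z_a$, and let $O=Z(S\setminus\{\top\})$. A *move* is a nonempty set of actions, played uniformly at random. When only pure strategies are allowed, moves are singletons. Let $\mathcal A$ be the set of moves.

The *pattern* of $P\in\mathcal P$ is the map $(s,a)\mapsto\operatorname{supp}P(s,a)$. Let $B$ be the finite set of patterns, and put $b(X,\alpha)=\bigcup_{s\in X,a\in\alpha}b(s,a)$ for $b\in B$. A *belief* is a nonempty set $K\subseteq S\setminus\{\top\}$. Its update after move $\alpha$ and observation $o\in O$ is
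$$K[\alpha,o]=Z^{-1}(o)\cap\bigcup_{b\in B}b(K,\alpha).$$

Fix a family $\mathcal K$ of beliefs. A move $\alpha$ is *safe* at $K$ if $K[\alpha,o]\in\mathcal K\cup\{\emptyset\}$ for all $o\in O$. A *plan* of length $L$ from $K$ is a map $\tau:O^{<L}\to\mathcal A$. It is safe if it chooses a safe move after every observation word whose updated belief is nonempty.

For $w=b_0\cdots b_{L-1}\in B^L$, a *$w$-path* from $s$ under $\tau$ is a sequence $s=r_0,r_1,\ldots$ with
$$r_{i+1}\in b_i\big(\{r_i\},\tau(Z(r_1)\cdots Z(r_i))\big).$$
It stops upon reaching $\top$, in which case it *hits*, and otherwise after $L$ steps. Its *word* is $Z(r_1)Z(r_2)\cdots$. These are exactly the paths of positive probability when the environment uses transition functions with patterns $w$.

**Definition 3.1.** The family $\mathcal K$ is *good*, with horizon $L\geq1$, if every $K\in\mathcal K$ satisfies the following.

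- **(R)** For all $s\in K$ and $w\in B^L$, there is a safe plan of length $L$ from $K$ under which some $w$-path from $s$ hits.
- **(S)** There is a safe plan $\tau_K$ of length $L$ from $K$ such that, for all $s\in K$ and $w\in B^L$, some $w$-path from $s$ hits or two $w$-paths from $s$ have different words.

The plan in (R) may depend on $w$, whereas the plan in (S) may not.

**Lemma 3.2** (Proof in Appendix B.1).

1. *If the agent wins against a blind environment, then $\{s_0\}$ belongs to a good family.*
2. *Every good family is good with horizon $L=2^{4^n}$. The plans $\tau_K$ can be chosen to depend only on the current belief and on a family of subsets of $S$ that is updated at each step.*
3. *There is a largest good family, and it is computable from $B$ in doubly exponential time.*

#### Step 2: From good families to winning strategies

**Strategy Construction.** Let $\mathcal K$ be good with horizon $L$. Choose a prime $p$ between $\max(n^{2nL},2^{|A|L})$ and twice this number. Reading observations as digits in base $n$ gives an injection $\mathrm{code}:O^{2nL}\to\mathbb Z_p$. Also fix a surjection $\mathrm{seq}:\mathbb Z_p\to\mathcal A^L$.

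A *block* consists of playing $\tau_K$ for $L$ steps, where $K$ is the belief at the start of the block. An *epoch* consists of $2n$ blocks. The agent repeats the following *phase* forever.

1. Play $p-1$ epochs. Let $\rho\in\mathbb Z_p$ be the sum of the codes of their observation words.
2. Play the $L$ moves of $\mathrm{seq}(\rho)$. Replace any move that is unsafe at the current belief by a fixed safe one.

A phase is a safe plan of length $D=2nL(p-1)+L$.

**Lemma 3.3** (Proof in Appendix B.2). *For all $K\in\mathcal K$, $s\in K$ and $w\in B^D$, some $w$-path from $s$ hits during a phase started at $K$.*

**Proof outline.** If no path hits, each epoch contains two paths with different words and the same final state and belief. Choosing between them in each epoch produces every residue $\rho$ at one state and belief. One of these residues encodes the moves supplied by (R).

**Theorem 3.4** (Proof in Appendix B.3). *For RPOMDPs with a blind environment, almost-sure reachability and Büchi are in 2EXPTIME. If a winning strategy exists, there is one whose memory is at most triply exponential in $|S|+|A|$. Both statements also hold when only pure strategies are allowed. They remain true when the environment chooses a sequence from any nonempty compact set $\mathcal P$ whose set of patterns is given.*

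The last case includes POSGs with a blind minimizer: take $\mathcal P$ to be the convex hull of the transition functions of the minimizer's actions.

**Corollary 3.5** (Proof in Appendix B.3). *Consider an RPOMDP with arbitrary $Z_e$. Suppose each observation of the environment is erased independently with a fixed probability $\theta>0$, unseen by the agent. Then the agent wins almost-sure reachability or Büchi if and only if it wins against a blind environment, and the bounds of Theorem 3.4 apply.*

### 3.2 Lower Bounds for a Blind Environment

**Key Challenge and Our Solution.** Our strategy stores a residue with doubly exponentially many bits. To make this unavoidable, we give the agent only one source of randomness: a long stream of bits in which one bit is a fair coin and the environment chooses all the others. If two streams lead to the same memory state, the environment places the coin at their first difference, and the coin is forgotten. The difficulty is to make the stream doubly exponentially long in a small model. We do so by making the agent pay for each coin with a checked computation.

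#### Step 1: Recurrence games

A *recurrence game* $I$ consists of:

- an integer $k\geq 1$ in unary, with $N=2^k$;
- an alphabet $\Gamma$, a subset $F\subseteq\Gamma$, and symbols $\square,\gamma\in\Gamma\setminus F$;
- a function $f:\Gamma^3\times\{0,1\}^2\to\Gamma$.

Put $x_0=\gamma$, and $x_t=\square$ for all other $t$ with $-2\le t<N$. In each step $t\ge0$, Adam chooses a bit $e_t$ and then Eve chooses a bit $d_t$. For $t\ge N$, set
$$x_t=f(x_{t-N-2},x_{t-N-1},x_{t-N},e_t,d_t).$$
Eve wins if some $x_t$ lies in $F$. The game is *$J$-slow* if, in every play, $x_t\notin F$ for all $t<J$.

**Lemma 3.6** (Proof in Appendix C.1). *Deciding whether Eve wins a recurrence game is 2EXPTIME-hard. For each $m$, Eve wins some $2^{2^m}$-slow game of size polynomial in $m$.*

#### Step 2: From recurrence games to RPOMDPs

**RPOMDP Construction.** We describe $\mathcal M_I$ as a finite-state program. The environment is blind. When it *chooses* a value, the uncertainty set is the full simplex on the successor states that record the possible values.

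The agent sees only the program location and the bits said to be *shown*. Idle steps make the sequence of locations within a round independent of hidden choices. The actions are $\{0,1\}\cup\Gamma$. An action of the wrong type is read as $0$ or $\square$, and actions are ignored when no input is requested.

Play starts at a state called the *hub*, where the agent selects one of two kinds of round.

In a *guess round*, the environment chooses a hidden bit. In the next step the agent names a bit. Play moves to $\top$ if the bits agree, and to the hub otherwise.

In a *work round*, the environment chooses a hidden *mode*, and a hidden *flag* is cleared. The round then proceeds in cells $t=0,1,\ldots$, each with the same number of steps:

1. The environment secretly chooses whether to *trigger*. It may trigger at most once per round.
2. The environment chooses a bit $e_t$, which is shown.
3. The agent writes a bit $d_t$, then a $k$-bit address $g_t$ bit by bit (least significant first), then a symbol $y_t\in\Gamma$.
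4. The environment chooses a bit $\mu_t$, which is shown. If $y_t\in F$, the round ends.

At the end of the round, play moves to the hub if the flag is set, and to $\top$ otherwise. The mode determines how the flag can be set.

- **Coin.** Triggering in cell $r$ sets the flag and replaces the choice of $e_r$ by a fair coin. The outcome stays in the state until the round ends.
- **Address $i$**, for $1\le i\le k$. The flag is set if bit $i$ of $g_0$ is $1$, or if some $g_t$ differs in bit $i$ from $(g_{t-1}+1)\bmod N$.
- **Start.** The flag is set if $y_0\neq\gamma$, or if $y_t\ne\square$ for some $t\ge1$ such that $g_1,\ldots,g_t$ are all nonzero.
- **Rule.** Triggering in cell $r$ draws a hidden $j\in\{1,\ldots,k\}$ uniformly. The state stores $j$, bit $j$ of $g_r$, and $y_{r-2},y_{r-1},y_r$, where $y_{-2}=y_{-1}=\square$. At the first $t>r$ with $\mu_t=1$, the flag is set if all of the following hold:
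  - (i) exactly one of $g_{r+1},\ldots,g_t$ is zero;
  - (ii) $g_t$ and $g_r$ agree in bit $j$;
  - (iii) $y_t\ne f(y_{r-2},y_{r-1},y_r,e_t,d_t)$.

Triggering has no effect in the Address and Start modes. The program stores only a constant number of bits, symbols and indices of size $O(k)$. For instance, an Address mode needs an expected bit and a carry. Thus $\mathcal M_I$ is computable in polynomial time.

**Lemma 3.7** (Proof in Appendix C.2). *The agent has a pure winning strategy in $\mathcal M_I$ if and only if Eve wins $I$. If $I$ is $J$-slow, every pure winning strategy has at least $2^J$ memory states.*

Applying Lemmas 2.1, 3.6 and 3.7 to $\mathcal M_I^{(2)}$, and Theorem 3.4 for membership, gives our main lower bound.

**Theorem 3.8.** *For RPOMDPs with a blind environment, almost-sure reachability and Büchi are 2EXPTIME-complete. For each $m$ there is such an RPOMDP, of size polynomial in $m$, that has a winning strategy and in which every winning strategy has at least $2^{2^{2^m}}$ memory states.*

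### 3.3 Undecidability with Two Observations

Extraction works because the environment cannot learn the agent's past randomness. With a second observation, this randomness can be revealed after every round, so that it never accumulates.

#### Step 1: A consistency test

Fix a deterministic Turing machine started on a blank one-way infinite tape, whose head never leaves the tape. Let $\Gamma$ be its alphabet of cell contents, including those that carry the head and the control state. Let $\iota=\gamma\square^\omega$ be the initial configuration.

Let $\lambda(a,b,c)$ be the next content of a cell containing $b$ with neighbors $a$ and $c$, except that $\lambda(a,b,c)=c$ whenever $c$ carries the halting state. Define
$$G(x)_i=\lambda(x_{i-2},x_{i-1},x_i),\qquad x_{-2}=x_{-1}=\square.$$
Until the machine halts, $G$ performs one step and shifts the tape one place to the right. Define four relations on $\Gamma^\omega$:
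$$R_{00}=\{(\iota,\iota)\},\quad R_{11}=\{(\square^\omega,\square^\omega)\},\quad R_{01}=\{(x,x):x\in\Gamma^\omega\},\quad R_{10}=\{(x,G(x)):x\in\Gamma^\omega\}.$$
A pair of finite words of equal length *fits* $R_{ab}$ if it is a prefix of a pair in $R_{ab}$. A finite automaton can check this.

**Lemma 3.9** (Proof in Appendix D.1).

1. *If the machine halts, there are $N$ and $\varphi:\Gamma^N\to\{0,1\}$ such that no pair $(x,y)\in\Gamma^N\times\Gamma^N$ fits $R_{\varphi(x)\varphi(y)}$.*
2. *If it does not halt, then for all continuous $\varphi_1,\varphi_2:\Gamma^\omega\to\{0,1\}$ there is a pair $(x,y)\in R_{\varphi_1(x)\varphi_2(y)}$.*

**Protocol.** We turn this test into a finite-state protocol $H$ whose state the agent sees. Each round starts by drawing a role $c\in\{1,2,3\}$ uniformly. It then proceeds in stages $i=0,1,\ldots$, timed identically in all roles.

In stage $i$, the agent first declares an element of $\{\mathsf{wait},0,1\}$. The environment then supplies, bit by bit in a fixed-length code, a tuple
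$$(u_i,v_i,x_i,y_i)\in\{\mathsf{wait},0,1\}^2\times\Gamma^2.$$
Each component is coded separately, and unused codes are read as a default value. The roles act as follows at the end of a stage.

- **Role 1** records only $u_i$ and $x_i$ from the tuple. It moves to $\top$ if $u_i$ differs from the declaration.
- **Role 2** does the same with $v_i$ and $y_i$.
- **Role 3** reads the whole tuple and tracks which relations the two words fit. It stores the first value $a\neq\mathsf{wait}$ among the $u_i$, and the first value $b\neq\mathsf{wait}$ among the $v_i$. It moves to $\top$ if both are known and the words do not fit $R_{ab}$.

If $\top$ was not reached and the declaration was not $\mathsf{wait}$, the round ends. Play passes through $c$ states at which the environment observes $1$, and a new round begins. Everywhere else the environment observes $0$.

#### Step 2: Using a single uncertain pair

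**RPOMDP Construction.** Each input bit of $H$ is read at a *request state* $q$, which has two possibly equal successors $q^0,q^1$. We route all requests through one state $z$. This hides $q$ from the environment, but also removes it from the state, so the agent must restore it.

The RPOMDP $\mathcal M_H$ first moves with equal probability to a *main* or a *shadow* copy of $H$. Requests are implemented as follows, with a fixed action $a_*$ and a losing sink $\bot$.

- **Main copy.** Play moves from $q$ to $z$. Action $a_*$ leads to $z_1$ with probability $\xi$ and to $z_0$ with probability $1-\xi$, where $\xi\in[0,1]$ is uncertain. At $z_\beta$ the agent names a request state $r$, and play moves to $r^\beta$.
- **Shadow copy.** Play moves from $q$ to $(q,1)$, and under $a_*$ to $(q,2)$. Naming $q$ then leads to $q^0$ or $q^1$ by a fair coin.

All other actions at these new states lead to $\bot$. In addition, each transition of the shadow copy is diverted to $\top$ with probability $1/2$.

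The agent sees the state of $H$ but not the copy. The state $z$ and all states $(q,1)$ share one agent observation. The states $z_0,z_1$ and all states $(q,2)$ share another. The environment observes $0$ at all new states.

**Theorem 3.10** (Proof in Appendix D.2). *Almost-sure reachability and Büchi are undecidable for RPOMDPs with $|O_e|=2$ and exactly one uncertain pair, whose uncertainty set consists of all distributions on two states.*

**Concluding Remarks.** The two open entries of [1] are 2EXPTIME-complete with one observation for the environment and undecidable with two. Since EXPTIME $\ne$ 2EXPTIME, the blind case has no polynomial-time reduction to the fully informed case. Its decidability cannot extend to co-Büchi objectives, which are undecidable already without uncertainty [13]. Our lower bounds for a blind environment use many uncertain pairs, and we do not know whether they hold with only one.

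# Appendix

## A Proof of Lemma 2.1

In $\mathcal M^{(2)}$, the environment has a choice only at states $(s,a)$. Its history there is its history in $\mathcal M$ with each observation doubled. So the environment strategies of the two models correspond, and playing each action of a pure winning strategy twice is winning.

Conversely, let $\sigma$ win in $\mathcal M^{(2)}$. Let $h$ be an agent history that ends at a state of $S\setminus\{\top\}$ with positive probability against some environment strategy. The next two actions are drawn independently from $\sigma(h)$ and $\sigma(h*)$. They agree almost surely, since otherwise $\bot$ has positive probability. Hence both distributions are the same Dirac distribution.

Keep the memory states and outputs of $\sigma$, replacing non-Dirac outputs by an arbitrary action. Use the update $(q,o)\mapsto\mathrm{upd}(\mathrm{upd}(q,o),*)$. This pure strategy of $\mathcal M$ induces the same distribution on sequences of original states as $\sigma$ does, so it wins. ∎

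## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 3.2

**Part 1.** Let $\sigma$ be winning. Regard its supports as moves, and let $K(h)$ be the result of updating $\{s_0\}$ along the history $h$. Let $\mathcal K$ consist of all nonempty sets $K(h)$. Then the move of $\sigma$ after $h$ is safe whenever $K(h)\neq\emptyset$.

For each $K\in\mathcal K$, fix $h$ with $K(h)=K$, and let $s\in K$. By induction on $h$, some finite sequence of transition functions gives positive probability to observing $h$ and being in $s$. The environment can continue this sequence with any patterns $w\in B^\omega$. Since $\sigma$ wins, its continuation after $h$ has a hitting path from $s$ for some prefix of $w$.

By König's lemma, the length of this prefix is bounded independently of $w$. Let $L$ be the largest such bound over all $K$ and $s$. The continuation of $\sigma$ after $h$, cut to length $L$, witnesses both (R) and (S).

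**Part 2.** Let $\mathcal K$ be any family in which every belief has a safe move. Safe plans can then be extended, so (R) and (S) persist as the horizon grows. We show that each holds for some horizon if and only if it holds for $2^{4^n}$, and we show how to test it.

*Condition (R).* Call $(K,s)$ a *pair* if $s\in K\in\mathcal K$. Form a graph whose vertices are sets $Y$ of pairs. There is an edge labeled $b\in B$ out of $Y$ exactly when $\top\notin b(\{s\},\alpha)$ for all $(K,s)\in Y$ and all $\alpha$ safe at $K$. This edge leads to
$$\{(K[\alpha,Z(s')],s') : (K,s)\in Y,\ \alpha\text{ safe at }K,\ s'\in b(\{s\},\alpha)\}.$$
Any path that uses safe moves is a path under some safe plan. Hence $w$ violates (R) for $K$ and $s$ exactly when it labels a walk from $\{(K,s)\}$. The graph has at most $2^{n2^n}\le2^{4^n}$ vertices. So (R) holds at $K$ for some horizon if and only if no cycle is reachable from any $\{(K,s)\}$ with $s\in K$. In that case it holds for horizon $2^{4^n}$.

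*Condition (S).* Consider a perfect-information game with positions $(K',\mathcal X)$, where $\mathcal X$ is a family of nonempty subsets of $K'$. It starts at $(K,\{\{s\}:s\in K\})$. The agent picks a move $\alpha$ that is safe at $K'$, and its opponent picks $o\in O$. The next position is
$$\Big(K'[\alpha,o],\ \{b(X,\alpha):X\in\mathcal X,\ b\in B,\ b(X,\alpha)\subseteq Z^{-1}(o)\}\Big).$$
The agent wins when the second component is empty. This happens in particular when the first is empty.

Fix a plan. By induction, after the word $o_1\cdots o_i$, a set $X$ belongs to $\mathcal X$ exactly when there are $s\in K$ and $w\in B^i$ such that:

- no $w$-path from $s$ hits, and all have the word $o_1\cdots o_i$;
- $X$ is the set of their final states.

So a safe plan of length $L$ witnesses (S) exactly when it wins this game within $L$ steps. The game has at most $2^{n+2^n}\le2^{4^n}$ positions. If the agent wins it, the attractor strategy is positional and wins within that many steps. After winning, the plan continues with fixed safe moves. This gives $\tau_K$ in the required form.

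**Part 3.** Start with all beliefs. Repeatedly delete a belief that has no safe move. If there is none, delete a belief that fails (R) or (S), using the tests above. Stop when no deletion applies. The remaining family is good.

Enlarging a family preserves the safety of moves and plans. By induction, no member of any good family is ever deleted, so the result is the largest good family. There are at most $2^n$ deletions. Each test takes time polynomial in $2^{4^n}$, in $|B|\le2^{n^2|A|}$ and in $|\mathcal A|\le 2^{|A|}$. ∎

### B.2 Proof of Lemma 3.3

Fix $K$, $s$ and $w$, and suppose that no $w$-path from $s$ hits. All paths below use the appropriate segment of $w$. By safety, the current belief and state always form a pair.

*One epoch.* Consider a pair reached at the start of an epoch. By (S), each path from this pair has two extensions with different words in the next block. After $2n$ blocks there are therefore at least $4^n$ different words. There are fewer than $4^n$ pairs. Hence two paths through the epoch have different words and end in the same pair.

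*All epochs.* Applying this repeatedly gives pairs
$$(K,s)=(K_0,r_0),\ (K_1,r_1),\ \ldots,\ (K_{p-1},r_{p-1}).$$
In epoch $i$, two paths lead from $(K_{i-1},r_{i-1})$ to $(K_i,r_i)$, and their words have distinct codes $c_i,c_i'$. The agent's moves in an epoch depend only on the belief at its start and the observations within it. So every choice of one of the two paths in each epoch gives a valid path. Thus $(K_{p-1},r_{p-1})$ is reached with every residue in
$$\{c_1,c_1'\}+\cdots+\{c_{p-1},c_{p-1}'\}.$$

This sum is all of $\mathbb Z_p$, by the simplest case of the Cauchy–Davenport theorem. Indeed, let $X\neq\emptyset$ and $c\ne c'$. If $|X+\{c,c'\}|=|X|$, then $X$ is invariant under adding $c-c'$, so $X=\mathbb Z_p$. Each summand therefore enlarges the sum until it is full.

*The last $L$ steps.* Apply (R) to $(K_{p-1},r_{p-1})$ and the last $L$ letters of $w$. This gives a hitting path with safe moves $\alpha_0,\ldots,\alpha_{j-1}$. Choose $\rho$ such that $\mathrm{seq}(\rho)$ begins with these moves. The pair is reached with residue $\rho$, and none of these moves is replaced along the hitting path. So a $w$-path from $s$ hits, a contradiction. ∎

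### B.3 Proofs of Theorem 3.4 and Corollary 3.5

**Theorem 3.4.** Suppose $\{s_0\}$ belongs to a good family. For each pair $(K,s)$, the probability of reaching $\top$ in one phase is a polynomial in the entries of the $D$ transition functions used. By Lemma 3.3 it is positive on $\mathcal P^D$. By compactness it is at least some $\varepsilon>0$, uniformly over all pairs.

A blind environment's transition functions do not depend on the play. So this bound holds conditionally on every history at the start of a phase. The probability of missing $\top$ for $j$ phases is at most $(1-\varepsilon)^j$, and the strategy wins.

With Lemma 3.2, it follows that the agent wins exactly when $\{s_0\}$ lies in the largest good family, which is decidable in doubly exponential time. For rectangular polytopes, $B$ is computable in exponential time: the supports at $(s,a)$ are the nonempty unions of vertex supports.

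The strategy stores a belief, a family $\mathcal X$, a clock below $D$ and a residue modulo $p$. The clock lets it accumulate codes digit by digit. It therefore has $O(2^{n+2^n}Dp)$ memory states, which is triply exponential for $L=2^{4^n}$. The whole argument applies unchanged to singleton moves, which gives the statement for pure strategies. ∎

**Corollary 3.5.** The environment can ignore its observations, which gives one direction. For the other, use the strategy above and condition on the entire past at the start of a phase. With probability at least $\theta^D$, all observations of the environment in this phase are erased. On this event it uses a fixed sequence of transition functions. The erasures are independent of all other randomness, so the phase reaches $\top$ with conditional probability at least $\theta^D\varepsilon$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Lemma 3.6

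Alternating exponential space equals 2EXPTIME [14]. Take an alternating exponential-space machine with its input built into its control. We may assume that:

- it starts in cell $0$ of a blank tape;
- its head stays in cells $0,\ldots,N-2$, where $N=2^k$ and $k$ is polynomial in the input length;
- branching steps are binary and change only the control state;
- halting configurations repeat.

For $-1\le i\le N-1$, place the content of cell $i$ in configuration $j$ at index $j(N+1)+i$. The boundary cells $-1$ and $N-1$ stay blank. The content at an index $t\ge N$ is then determined by the contents at $t-N-2$, $t-N-1$ and $t-N$, together with the branching choice when the middle cell holds the head.

Let $f$ use $e_t$ for universal choices and $d_t$ for existential ones. Let $F$ consist of the symbols that carry the accepting state. Then Eve wins exactly when the machine accepts.

For the second claim, encode a deterministic machine of size polynomial in $m$ that marks off $2^m$ cells, counts through all binary words on them, and accepts. It uses $2^{O(m)}$ cells and takes more than $2^{2^m}$ steps. ∎

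### C.2 Proof of Lemma 3.7

**If Eve wins, the agent wins.** Let $\mathcal K$ consist of all beliefs contained in one observation class. Every move is safe. By Appendix B.3, it suffices to check (R) and (S) for singleton moves.

From any belief, the agent can *finish* the current round by writing a symbol of $F$ whenever a symbol is requested. Every path then reaches the hub or $\top$ in bounded time.

For (R), fix $s$ and $w$, finish the round, and follow any path. If it reaches the hub, start a guess round. The patterns allow at least one value of the hidden bit, and the plan names that value.

For (S), finish the round and then play a work round honestly. That is, choose $d_t$ by Eve's winning strategy, and write $g_t=t\bmod N$ and $y_t=x_t$. By König's lemma this takes bounded time.

Suppose that, for some $s$ and $w$, no path hits and all paths have the same word. Then the shown bits and the agent's writing are the same on all paths, and every path sets the flag in the honest round. Consider one path.

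- Its mode is not Address or Start, because the agent is honest.
- Its mode is not Coin, because the other outcome of the coin would give a different word.

So its mode is Rule, triggered in some cell $r$. For each $j$, some path agrees with this one up to the draw and then draws $j$. These paths have the same first $t>r$ with $\mu_t=1$, and all set the flag. Condition (ii) for all $j$ gives $g_t=g_r$, and then (i) gives $t=r+N$. Now (iii) says that $y_t\ne x_t$, a contradiction. This proves (S).

**Defeating a strategy.** Fix a pure strategy with a possibly infinite memory $Q$. Assume either that Eve does not win $I$, or that $I$ is $J$-slow and $|Q|<2^J$. We construct a sequence of transition functions under which $\top$ has probability zero. This proves both remaining claims.

Say that play is *pinned* at a given time if, with probability 1, it is at the hub with one fixed memory state. Play is pinned at time $0$. It suffices to show that from a pinned time the environment can avoid $\top$ while either pinning play again or making the round last forever. Concatenating these choices gives a blind strategy.

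If the agent selects a guess round, its answer is determined and does not depend on the hidden bit. The environment chooses the other bit.

If the agent selects a work round, what it writes is a function of the bits shown so far. Consider the runs with all $\mu_t=0$ and arbitrary $e\in\{0,1\}^\omega$. Let $x_t$ be defined from $e$ and the agent's bits $d_t$. Call cell $t$ *wrong* if $g_t\neq t\bmod N$ or $y_t\ne x_t$.

*Case 1: some run has a wrong cell.* Let $t$ be its first wrong cell. The environment follows this run through the writing of cell $t$, with the following mode.

- If $g_t$ is wrong, it uses the Address mode of a wrong bit.
- If $g_t$ is right and $t<N$, it uses Start.
- Otherwise it uses Rule, triggers in cell $t-N$, and shows $\mu_t=1$. This bit is shown after $y_t$ is written.

In each case the flag is set with probability 1. Afterwards the environment shows zeros. The agent's observations are deterministic, so the round lasts forever or play is pinned again.

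*Case 2: some run never ends.* The environment follows that run without triggering. A work round can reach $\top$ only at its end.

*Case 3: every run ends and has no wrong cell.* The bits $d_t$ then define a winning strategy for Eve. By our assumption, $I$ is $J$-slow and $|Q|<2^J$. Every run continues beyond cell $J-1$. Hence two distinct words $e,e'\in\{0,1\}^J$ give the same memory state after the last observation of that cell.

The environment uses Coin and keeps all $\mu_t=0$. It shows the common prefix of $e$ and $e'$ and triggers at their first difference. It then shows the rest of $e$ or of $e'$, according to the outcome of the coin. A blind environment can do this by rectangularity, because the two outcomes are stored in different states. From cell $J$ on, it shows zeros.

From that point the two branches have the same memory state and the same observations. Both have set the flag. They return to the hub at the same time and with the same memory state, so play is pinned again. ∎

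## D Proof of Undecidability

### D.1 Proof of Lemma 3.9

Up to the halting time, $G^t(\iota)$ is $\square^t$ followed by the configuration at time $t$.

**Part 1.** Suppose the machine halts at time $t_*$, and put $N=2t_*+1$. Up to time $t_*$, the head lies among the first $N$ positions. Afterwards the halting symbol stays in place. So the set $C$ of length-$N$ prefixes of the words $G^t(\iota)$, $t\geq0$, does not contain $\square^N$.

The set $C$ contains the prefix of $\iota$. It is also closed under $G$, because the first $N$ letters of $G(x)$ depend only on those of $x$. Let $\varphi$ be the indicator of $C$. These three facts exclude a fit with $R_{11}$, $R_{00}$ and $R_{10}$, respectively. A fit with $R_{01}$ is excluded because equal words have equal values of $\varphi$.

**Part 2.** Suppose that no such pair exists, and put $C_i=\varphi_i^{-1}(1)$. The relations $R_{10}$ and $R_{01}$ give $G(C_1)\subseteq C_2\subseteq C_1$. The relations $R_{00}$ and $R_{11}$ then give $\iota\in C_1$ and $\square^\omega\notin C_2$. Hence $G^t(\iota)\in C_2$ for all $t\ge1$. These words converge to $\square^\omega$, and $C_2$ is closed, a contradiction. ∎

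### D.2 Proof of Theorem 3.10

The only uncertain pair of $\mathcal M_H$ is $(z,a_*)$. By Lemma 2.1, it suffices to show that $\mathcal M_H$ has a pure winning strategy exactly when the machine halts.

Call the agent *truthful* if, at every request, it plays $a_*$ and then names the request state it has just seen. Under truthful play, the main copy executes $H$.

**The machine halts.** Take $N$ and $\varphi$ from Lemma 3.9. The agent is truthful and declares $\mathsf{wait}$ in stages $0,\ldots,N-1$. In stage $N$, it declares $\varphi$ of the $N$ letters it has seen if its role is 1 or 2, and declares $0$ in role 3. In the shadow copy it avoids $\bot$, and so reaches $\top$ almost surely.

In the main copy, condition on the history at the start of a round. The environment observes only zeros during the stages. The bits for all $N+1$ stages can therefore be drawn in advance, independently of the role. For every value of these bits, some role reaches $\top$:

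- Role 1 does if some $u_i$ differs from its declaration.
- Role 2 does if some $v_i$ differs from its declaration.
- Otherwise, in stage $N$, role 3 stores $a=\varphi(x_0\cdots x_{N-1})$ and $b=\varphi(y_0\cdots y_{N-1})$. It reaches $\top$ by Lemma 3.9.

Each round thus has bounded length and reaches $\top$ with conditional probability at least $1/3$. The strategy wins.

**The machine does not halt.** Suppose that a pure strategy $\sigma$ wins. It is truthful on every main-copy history that has positive probability against some environment. Otherwise, consider its first untruthful action on such a history. The same observations have positive probability in the shadow copy, where this action leads to $\bot$ with positive probability.

We construct a deterministic environment strategy that avoids $\top$ in the main copy. It maintains the invariant that, at the start of each round, its observation history determines the agent's.

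Fix the agent's history at the start of a round. For $x\in\Gamma^\omega$, let $u(x)$ be the declarations of $\sigma$ in role 1 when the letters are $x$ and each $u_i$ equals the declaration. Pad this sequence with $\mathsf{wait}$ after the round ends. It does not depend on $v$ or $y$. Define $v(y)$ in the same way for role 2.

If the environment supplies the tuples $(u(x),v(y),x,y)$, then roles 1 and 2 avoid $\top$. It remains to choose $x$ and $y$ so that role 3 does too.

- Suppose some $u(x)$ or some $v(y)$ consists only of $\mathsf{wait}$. Choose that word, and choose the other arbitrarily. Role 3 never knows both $a$ and $b$.
- Otherwise, the first declarations different from $\mathsf{wait}$ define functions $\varphi_1(x)$ and $\varphi_2(y)$. Each value is determined by a finite prefix, so both functions are continuous. By Lemma 3.9, choose $(x,y)\in R_{\varphi_1(x)\varphi_2(y)}$. Every prefix fits this relation.

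In both cases role 3 avoids $\top$. The role is the only random choice in the round, and the environment learns it if the round ends. The invariant is therefore preserved. The main copy, entered with probability $1/2$, never reaches $\top$. This contradicts the assumption that $\sigma$ wins. ∎
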